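# The Hamilton–Jacobi equation gives the free energy of multiscale vector spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector spin glasses on a discrete torus, with bounded independent and identically distributed spins and a covariance function that need not be convex. Suppose that the interaction is spread over many length scales, none of them dominant. We prove that the enriched free energy converges to the viscosity solution of the Hamilton–Jacobi equation that Mourrat proposed for mean-field models. This covers pair couplings of variance proportional to $|x-y|^{-d}/\log L$ on a torus of side $L$ and dimension $d$. For finitely supported spins, we also write the solution as an infimum over functions built from constrained free energies by alternating convex combinations with the Hamilton–Jacobi flow. An example shows that the limit can be strictly smaller than the mean-field one.

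## 1. Introduction

### The model

Fix $d,D\in\mathbb N$ and a probability measure $\mu$ on the unit ball of $\mathbb R^D$. Vectors and matrices carry the Euclidean product $a\cdot b$ and norm $|a|$. The overlap of two configurations on a finite set $A$ of sites is
$$R_A(\sigma,\tau):=\frac1{|A|}\sum_{x\in A}\sigma_x\tau_x^\intercal .$$
As in [CHI], let $\xi:\mathbb R^{D\times D}\to\mathbb R$ be given by an everywhere absolutely convergent power series, with $\xi(0)=0$, and assume that $\xi(R_A)$ is a covariance kernel for every $A$. No convexity is assumed.

Configurations on $\mathbb T_L:=(\mathbb Z/L\mathbb Z)^d$ are viewed as periodic functions on $\mathbb Z^d$. Put $B(x,r):=\{y\in\mathbb Z^d:|y-x|\le r\}$. Let $H_L$ be the centered Gaussian process with covariance
$$\mathsf C_L(\sigma,\tau):=\sum_{x\in\mathbb T_L}\int_0^1\xi\big(R_{B(x,r_L(s))}(\sigma,\tau)\big)\,ds .$$
Here $r_L:\mathbb R_+\to[1,\infty)$ is nondecreasing and satisfies
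$$r_L(1)\le L,\qquad \lim_{L\to\infty}\ \inf_{s\ge0}\frac{r_L(s+\delta)}{r_L(s)}=\infty\quad\text{for every }\delta>0.\tag{1.1}$$
The basic example is $r_L(s)=L^s$, which gives the same weight to every dyadic scale.

Let $\mathcal Q_p$ be the set of right-continuous paths in $L^p([0,1))$ that take positive semidefinite $D\times D$ values and are increasing for the order $\preceq$. Let $\mathfrak R$ be the Ruelle cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. For $q\in\mathcal Q_\infty$, let $(W_x)$ be independent centered Gaussian fields on the cascade with covariance $q(\alpha\wedge\alpha')$. The enriched free energy is
$$\bar F_L(t,q):=-\frac1{L^d}\mathbb E\log\iint e^{\sqrt{2t}H_L(\sigma)-t\mathsf C_L(\sigma,\sigma)+\sum_x\left(\sqrt2W_x(\alpha)\cdot\sigma_x-q(1^-)\cdot\sigma_x\sigma_x^\intercal\right)}\mu^{\otimes\mathbb T_L}(d\sigma)\,\mathfrak R(d\alpha).\tag{1.2}$$
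By Gaussian interpolation it is $1$-Lipschitz in $q\in L^1$, so it extends to $\mathcal Q_1$. Let $\psi_\mu(q)$ be its value for a single site at $t=0$. We write $\bar F_N^{\rm mf}$ for the mean-field analogue, with $N$ sites and covariance $N\xi(R_{\{1,\dots,N\}})$.

### The main results

Let $S_t$ be the viscosity solution operator, recalled in Section 2.1, of
$$\partial_tf-\int_0^1\xi(\partial_qf)=0\qquad\text{on }\mathbb R_+\times\mathcal Q_2,$$
and put $f(t,q):=S_t\psi_\mu(q)$. Mourrat conjectured that $f$ is the limit of $\bar F_N^{\rm mf}$ [M1, M2]. Chen, Ho and Issa [CHI, Theorem 1.1] identified that limit in a different form:
$$\lim_{N\to\infty}\bar F_N^{\rm mf}(t,q)=\min_\nu S_tg_\nu(q),\qquad g_\nu:=\operatorname{Ent}(\nu\mid\mu)+\sup_h\Big\{\psi_{e^h\nu}+\int h\,d\nu\Big\}.\tag{1.3}$$
Here $\nu$ ranges over probability measures on $\operatorname{supp}\mu$, and $h$ over bounded functions. As the mean-field model now has a formula of its own, we ask which spin glass, if any, has free energy $f$.

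**Theorem 1.1.** *Assume (1.1). For every $t\ge0$ and $q\in\mathcal Q_2$,*
$$\lim_{L\to\infty}\bar F_L(t,q)=f(t,q).$$

The next result describes how $f$ differs from (1.3). Let $(\mathcal L_t)_{t\ge0}$ be the smallest family of sets of functions on $\mathcal Q_2$ such that

1. $g_\nu\in\mathcal L_0$ for every $\nu$;
2. $S_h\mathcal L_t\subseteq\mathcal L_{t+h}$ for all $t,h\ge0$;
3. every $\mathcal L_t$ is convex.

Borrowing a term from the calculus of variations, we call their elements *laminates*.

**Theorem 1.2.** *If $\mu$ has finite support, then $f(t,q)=\inf_{g\in\mathcal L_t}g(q)$ for every $t\ge0$ and $q\in\mathcal Q_2$.*

Formula (1.3) is the infimum obtained when rule 3 is omitted. In the model, that rule corresponds to placing different phases side by side.

For pair interactions, Theorem 1.1 solves the power-law model at the exponent where the variances stop being summable. Let $J$ be a centered Gaussian $D\times D$ matrix, and let $J_{xy}$ be independent copies of it. Write $|\mathbb S^{d-1}|$ for the area of the unit sphere, and measure distances on the torus.

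**Corollary 1.3.** *Let $\xi(R):=\mathbb E\operatorname{tr}(J^\intercal RJR^\intercal)$. The conclusion of Theorem 1.1 holds if (1.2) is formed with the Hamiltonian*
$$\big(|\mathbb S^{d-1}|\log L\big)^{-1/2}\sum_{x\ne y\in\mathbb T_L}\frac{\sigma_x\cdot J_{xy}\sigma_y}{|x-y|^{d/2}}$$
*and its covariance.*

We include the following example to show that these results are not restatements of (1.3).

**Proposition 1.4.** *There are $D$, a finitely supported $\mu$, a function $\xi$ as in Corollary 1.3, and $t>0$ such that $f(t,0)<\inf_N\bar F_N^{\rm mf}(t,0)$.*

For this choice, the conjectured identity therefore holds in the multiscale geometry and fails in the mean-field one.

### Background and related works

The bound $\liminf\bar F^{\rm mf}_N\ge f$ is due to Mourrat [M2, M3]. The mean-field limit is known to be the viscosity solution for convex $\xi$ [M1, CM1], for multi-species models with centered Ising spins [CIM], and for multi-species spherical models [CM2]. We do not know of an earlier model shown to have free energy $f$ for general $\xi$ and $\mu$.

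The closest work is [CHI], from which we take the idea that fixing the empirical measure makes the equation hold with a uniform error. Boursier and Mourrat [BM] use fixed magnetizations to the same effect. Both papers rest on a conditional log-concavity found by Aronow and Lopatto [AL] and also used in [H]. Section 3 is a local, finite-level version of that argument. A local estimate under spin-flip symmetry appears in [MMP].

Power-law spin glasses go back to [KAS], and recent results for summable variances are in [FPR]. For Ising spins with non-summable variances, Mori [Mo] argued by the replica method that the free energy is the Sherrington–Kirkpatrick one; see [WY] for simulations. The Kac limit of convex Ising models was treated in [FT].

Theorem 1.2 has finite-dimensional precursors. Bernard [B] compared variational and viscosity solutions with semiconcave data. Wei [W] and Roos [R] proved that iterating a variational solution operator over short time steps produces the viscosity solution. Here the separation of length scales performs a similar iteration.

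### Proof strategy and organization

We switch on the interactions in order of increasing range, so that time in the equation indexes the length scale. We cut the torus into cells and fix the empirical measure in each one. Such a choice is called a profile. Sections 2–4 show that the free energy of a profile nearly solves the equation whenever its mean overlap is spatially uniform at the current scale.

Section 5 obtains this uniformity in two ways. For the lower bound, it is forced at any point where a test function touches from below, because distant boxes can be perturbed independently. For the upper bound, it holds for periodic profiles, and these realize every laminate. The minimax theorem then shows that the infimum over laminates is a subsolution. Section 6 proves Corollary 1.3 and Proposition 1.4.

## 2. Enriched models with step paths

### 2.1. Finite-dimensional equations

Let $M_0,M_1,M_2$ be the suprema of $|\xi|$, $|\nabla\xi|$ and $\|\nabla^2\xi\|_{\rm op}$ on the unit ball. For $K$-tuples of symmetric matrices, put $\langle a,b\rangle:=\frac1K\sum_ka_k\cdot b_k$. Let $\|\cdot\|$ and $\nabla$ be the associated norm and gradient, and put
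$$\|a\|_1:=\frac1K\sum_k|a_k|,\qquad\|a\|_\infty:=\max_k|a_k|,\qquad\xi_K(a):=\frac1K\sum_k\xi(a_k).$$
With $a_0:=0$ and $\Delta a_k:=a_k-a_{k-1}$, let $\mathcal Q^K_\varepsilon:=\{a:\Delta a_k\succeq\varepsilon I\text{ for all }k\}$ and $\mathcal Q^K:=\mathcal Q^K_0$. The path $q_a$ equals $a_k$ on $[\frac{k-1}K,\frac kK)$, and $P_Kq$ is the tuple of averages of $q$ over these intervals.

A function on $\mathcal Q^K$ is *admissible* if it is $1$-Lipschitz for $\|\cdot\|_1$ and increasing along the dual cone of $\mathcal Q^K$. We use the same word on $\mathcal Q_2$, with the $L^1$ norm. The function $\psi_\mu$ is admissible, and so is $g_\nu$ when the entropy is finite [CHI, Lemmas 2.1 and 2.2].

We use two known facts. Viscosity inequalities are always imposed on $(0,\infty)\times\operatorname{int}\mathcal Q^K$, with smooth test functions.

**Existence** ([CX, Theorems 2.2 and 4.7]; see [CHI, Section 5.1]). Let $g$ be admissible on $\mathcal Q_2$. The equation $\partial_tv=\xi_K(\nabla v)$ with $v(0,a)=g(q_a)$ has a viscosity solution $S_t^Kg(a)$ that is admissible in $a$ and $M_0$-Lipschitz in $t$. The limit $S_tg(q):=\lim_KS_t^Kg(P_Kq)$ exists and inherits these two properties.

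**Comparison** ([CHI, Lemma 5.5]). Let $u$ be a subsolution and $v$ a supersolution, both admissible in $a$ and uniformly Lipschitz in $t$. Then
$$(u-v)(t,a)\le\sup\big\{(u-v)(0,b):\|b\|_\infty\le\|a\|_\infty+M_1t+1\big\}.\tag{2.1}$$

In particular, suppose that $v$ has this regularity and $v(0,a)=g(q_a)$. Applying (2.1) to $v\mp\gamma t$ gives
$$\begin{aligned}\partial_tv-\xi_K(\nabla v)\le\gamma&\implies v\le S^K_tg+\gamma t,\\ \partial_tv-\xi_K(\nabla v)\ge-\gamma&\implies v\ge S^K_tg-\gamma t.\end{aligned}\tag{2.2}$$
We will verify such inequalities when $K$ is a perfect square, with
$$\gamma_K:=18D^2M_2/\sqrt K .$$
A path with $K$ equal steps also has $(jK)^2$ equal steps. By *refining* we mean letting $j\to\infty$ with the path fixed. This replaces $S^K_t$ by $S_t$ and removes $\gamma_K$.

### 2.2. The recursion and its derivatives

Let $\Lambda$ be a finite set of sites, and let $\lambda$ be a positive measure whose support $\Sigma$ is a finite set of configurations with spins in the unit ball. Let $\mathsf C$ be a covariance kernel on $\Sigma$. We allow a different path at each site, so let $\mathbf a=(a_x)\in(\mathcal Q^K)^\Lambda$.

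Take independent standard Gaussian vectors $z_0\in\mathbb R^\Sigma$ and $z_1,\dots,z_K\in(\mathbb R^D)^\Lambda$, and define $X_k\in\mathbb R^\Sigma$ by
$$X_k(\sigma):=\big(\sqrt{2\mathsf C}\,z_0\big)(\sigma)+\sum_{j=1}^k\sum_x\sigma_x\cdot\sqrt{2\Delta a_{x,j}}\,z_{j,x}.$$
For $y\in\mathbb R^\Sigma$ and $1\le k<K$, put
$$\Phi_K(y):=\log\sum_\sigma\lambda(\sigma)e^{y(\sigma)-\frac12\mathbb EX_K(\sigma)^2},\qquad\Phi_k(y):=\frac Kk\log\mathbb E\,e^{\frac kK\Phi_{k+1}(y+X_{k+1}-X_k)},$$
and let
$$\mathcal F(\lambda,\mathsf C,\mathbf a):=-\mathbb E\Phi_1(X_1).$$
We write $a$ for $\mathbf a$ when all the $a_x$ equal $a$. By the standard computation on cascades [P, Theorem 2.9], $L^d\bar F_L(t,q_a)=\mathcal F(\mu^{\otimes\mathbb T_L},t\mathsf C_L,a)$ for finitely supported $\mu$.

The recursion shows that $\mathcal F$ is additive over independent subsystems and is unchanged by refining. It also shows that each $\Phi_k$ is smooth and convex, with bounded derivatives of positive order.

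Define a law $\mathbf P$ for $z=(z_0,\dots,z_K)$ and $\sigma$ as follows. Let $\mathcal G_k$ be generated by $z_0,\dots,z_k$. The pair $(z_0,z_1)$ is standard Gaussian. Given $\mathcal G_k$, the vector $z_{k+1}$ has density $e^{\frac kK(\Phi_{k+1}(X_{k+1})-\Phi_k(X_k))}$ relative to the Gaussian law. Given $\mathcal G_K$, the configuration $\sigma$ has law $\nabla\Phi_K(X_K)$. Multiplying these densities shows that, given $\sigma$, the Lebesgue density of $z$ is proportional to $e^{-\mathcal V}$, where
$$\mathcal V(z):=\frac12|z|^2-X_K(\sigma)+\frac1K\sum_{k=1}^K\Phi_k(X_k).\tag{2.3}$$

Write $\mathbf E_k$ and $\mathbf{Var}_k$ for the conditional mean and variance given $\mathcal G_k$. Let $\sigma^k$ be a conditionally independent copy of $\sigma$ given $\mathcal G_k$. Put
$$m_k:=\mathbf E_k\sigma,\qquad p_{x,k}:=\mathbf E[m_{k,x}m_{k,x}^\intercal],\qquad p_A:=\frac1{|A|}\sum_{x\in A}p_x.$$
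Since $(m_k)$ is a martingale, $p_x\in\mathcal Q^K$ and $\|p_x\|_\infty\le1$.

**Lemma 2.1.** *For $v\in\mathbb R^\Sigma$,*
$$\nabla\Phi_k(X_k)\cdot v=\mathbf E_kv(\sigma),\qquad\frac kK\mathbf{Var}_kv(\sigma)\le\nabla^2\Phi_k(X_k)[v,v]\le\mathbf{Var}_kv(\sigma).\tag{2.4}$$
*Along any segment of parameters $(\mathsf C,\mathbf a)$,*
$$\dot{\mathcal F}=\frac1K\sum_k\mathbf E\,\dot{\mathsf C}(\sigma,\sigma^k)+\sum_x\langle\dot a_x,p_x\rangle.\tag{2.5}$$

*Proof.* Differentiating the recursion gives the first identity, and also
$$\nabla^2\Phi_k[v,v]=\mathbf E_k\nabla^2\Phi_{k+1}[v,v]+\frac kK\mathbf{Var}_k(\mathbf E_{k+1}v).$$
Downward induction yields
$$\nabla^2\Phi_k[v,v]=\frac kK\mathbf{Var}_kv+\frac1K\sum_{j>k}\mathbf E_k\mathbf{Var}_jv,$$
which proves (2.4).

Let $2\mathsf C_k$ be the covariance of $X_k$, with $\mathsf C_0:=0$. Let $\Pi_k$ be the law of $(\sigma,\sigma^k)$ and $\Pi$ the law of $(\sigma,\sigma)$, viewed as matrices indexed by $\Sigma$. The last display gives
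$$\mathbf E\Big[\nabla^2\Phi_k+\frac{k-1}K\nabla\Phi_k\nabla\Phi_k^\intercal\Big]=\Pi-\frac1K\sum_{j\ge k}\Pi_j .$$
Gaussian interpolation at each level therefore yields
$$-\dot{\mathcal F}=\sum_k(\dot{\mathsf C}_k-\dot{\mathsf C}_{k-1})\cdot\Big(\Pi-\frac1K\sum_{j\ge k}\Pi_j\Big)-\dot{\mathsf C}_K\cdot\Pi=-\frac1K\sum_k\dot{\mathsf C}_k\cdot\Pi_k .$$
This is (2.5). ∎

By (2.5), $\mathcal F$ is increasing in $\mathsf C$ for the pointwise order and $1$-Lipschitz in $\mathsf C$ for the supremum norm. Also, $a\mapsto|\Lambda|^{-1}\mathcal F(\lambda,\mathsf C,a)$ is admissible.

### 2.3. Semiconcavity and finite unions

The next two lemmas adapt the semiconcavity estimate of [CM1] and the bound in [CHI, Lemma 3.6].

**Lemma 2.2.** *With $\kappa:=2K/\varepsilon$, the function $\mathbf a\mapsto\mathcal F(\lambda,\mathsf C,\mathbf a)-\kappa\sum_x\|a_x\|^2$ is concave on $(\mathcal Q_\varepsilon^K)^\Lambda$.*

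*Proof.* Treat the matrices $\sqrt{\Delta a_{x,k}}$ in the field, and the matrices $a_{x,K}$ in the correction $\frac12\mathbb EX_K(\sigma)^2$, as independent variables. By Hölder's inequality, $\mathcal F$ is jointly concave in them.

Let $\mathbf a\pm\mathbf b\in(\mathcal Q^K_\varepsilon)^\Lambda$ and $T_\pm:=(\Delta a_{x,k}\pm\Delta b_{x,k})^{1/2}$. Then
$$\Big|\Delta a_{x,k}-\Big(\frac{T_++T_-}2\Big)^2\Big|=\frac14\big|(T_+-T_-)^2\big|\le\frac{|\Delta b_{x,k}|^2}{4\varepsilon}.$$
So the tuple $\tilde a_x$ with increments $(T_++T_-)^2/4$ satisfies $\|\tilde a_x-a_x\|_\infty\le K\|b_x\|^2/\varepsilon$. Concavity and then (2.5) give
$$\frac{\mathcal F(\mathbf a+\mathbf b)+\mathcal F(\mathbf a-\mathbf b)}2\le\mathcal F(\tilde{\mathbf a})+\sum_x|\tilde a_{x,K}-a_{x,K}|\le\mathcal F(\mathbf a)+\kappa\sum_x\|b_x\|^2 .\qquad∎$$

**Lemma 2.3.** *Let $\lambda=\lambda_1+\dots+\lambda_j$ and $v:=\max_\sigma\mathbb EX_1(\sigma)^2$. Then*
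$$0\le\min_i\mathcal F(\lambda_i,\mathsf C,\mathbf a)-\mathcal F(\lambda,\mathsf C,\mathbf a)\le K\log j+\sqrt{2v\log j}.$$

*Proof.* The first inequality is monotonicity in $\lambda$. Let $\Phi^i_k$ correspond to $\lambda_i$. We claim that
$$e^{\frac kK\Phi_k}\le\sum_ie^{\frac kK\Phi_k^i}.$$
This is an equality for $k=K$. To pass from $k+1$ to $k$, apply the subadditive map $x\mapsto x^{k/(k+1)}$ and take expectations.

Hence $\Phi_1\le\max_i\Phi_1^i+K\log j$. By (2.4), each $\Phi_1^i(X_1)$ is a $\sqrt v$-Lipschitz function of $z$. Gaussian concentration gives $\mathbb E\max_i\Phi_1^i\le\max_i\mathbb E\Phi_1^i+\sqrt{2v\log j}$. ∎

## 3. Concentration of local overlaps

We need a version of [CHI, Lemma 3.5] for a set of sites that may be a vanishing fraction of the system.

**Proposition 3.1.** *Let $K$ be a square, let $a_x=a\in\mathcal Q^K_\varepsilon$ for all $x$, and let $A\subseteq\Lambda$ satisfy $|A|\ge K^3/\varepsilon$. Suppose that a group of permutations of $\Lambda$ preserves $A$, $\lambda$ and $\mathsf C$, and acts transitively on $\Sigma$. Then*
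$$\Big|\frac1K\sum_k\mathbf E\,\xi\big(R_A(\sigma,\sigma^k)\big)-\xi_K(p_A)\Big|\le\gamma_K .$$

*Proof.* Since $\mathbf ER_A(\sigma,\sigma^k)=p_{A,k}$, Taylor's formula reduces the claim to
$$\frac1K\sum_k\mathbf{Var}\big(R_A(\sigma,\sigma^k)_{ij}\big)\le\frac{36}{\sqrt K}\tag{3.1}$$
for each entry $(i,j)$. Set $m_{K+1}:=\sigma$ and
$$Y_k:=\frac1K+\frac1{|A|}\sum_{x\in A}\mathbf E_k|m_{k+1,x}-m_{k,x}|^2 .$$
Orthogonality of martingale increments gives $\sum_k\mathbf EY_k\le2$.

*Step 1: Linear observables.* We show that, simultaneously for all $v$ supported in $A$ with $|v_x|\le1/|A|$,
$$\mathbf{Var}_k(v\cdot\sigma)\le Y_k.\tag{3.2}$$
For $k=K$ this is Cauchy–Schwarz, so let $k<K$. Given $\mathcal G_k$, the density of $z_{k+1}$ is proportional to $e^{-\mathcal W}$, with $\mathcal W:=\frac12|z_{k+1}|^2-\frac kK\Phi_{k+1}(X_{k+1})$. Integration by parts gives
$$\mathbf E_k\nabla^2\mathcal W=\mathbf E_k[\nabla\mathcal W\nabla\mathcal W^\intercal]\succeq0.$$
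Test this on the vector $((2\Delta a_{k+1})^{-1/2}v_x)_x$ and use the lower bound in (2.4). We obtain the following analogue of a bound from stochastic localization [E]:
$$\mathbf E_k\mathbf{Var}_{k+1}(v\cdot\sigma)\le\frac{K^2}\varepsilon|v|^2\le\frac{K^2}{\varepsilon|A|}\le\frac1K .$$
Adding $\mathbf E_k(v\cdot(m_{k+1}-m_k))^2$ and using Cauchy–Schwarz proves (3.2).

*Step 2: Fluctuations given $\mathcal G_k$.* With one replica fixed, $R_A(\sigma,\sigma^k)_{ij}$ is an observable of the other replica covered by (3.2). By the Efron–Stein inequality, its variance given $\mathcal G_k$ is at most $2Y_k$. This contributes at most $4/K$ to (3.1). It remains to bound the variance of the conditional mean
$$U_k:=\frac1{|A|}\sum_{x\in A}(m_{k,x})_i(m_{k,x})_j .$$

*Step 3: Averaging over levels.* Divide $\{1,\dots,K\}$ into $\sqrt K$ intervals of length $\sqrt K$. Fix one of them, $I$, and put
$$\bar U:=\frac1{\sqrt K}\sum_{k\in I}U_k,\qquad Y_I:=\sum_{k\in I}Y_k.$$
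Let $\partial$ be a directional derivative in $z$. By the first identity in (2.4),
$$\partial U_k=\nabla^2\Phi_k(X_k)\big[\partial X_k,\ \sigma\mapsto v\cdot\sigma\big],\qquad v_x:=\frac{\mathbf 1_A(x)}{|A|}\big((m_{k,x})_je_i+(m_{k,x})_ie_j\big).$$
Cauchy–Schwarz for the Hessian, (2.4) and (3.2) give $(\partial U_k)^2\le4Y_k\,\partial^2[\Phi_k(X_k)]$. Cauchy–Schwarz in $k$ and (2.3) then give
$$(\partial\bar U)^2\le4Y_I\cdot\frac1K\sum_{k\in I}\partial^2[\Phi_k(X_k)]\le4Y_I\,\partial^2\mathcal V .$$
The Brascamp–Lieb inequality [BL] bounds the variance of $\bar U$ under $e^{-\mathcal V}$ by the mean of $\nabla\bar U\cdot(\nabla^2\mathcal V)^{-1}\nabla\bar U$. Thus $\mathbf{Var}(\bar U\mid\sigma)\le4\mathbf E[Y_I\mid\sigma]$.

The group acts on $(z,\sigma)$ by permuting coordinates. This action preserves $\mathbf P$ and permutes the vectors $(m_{k,x})_{x\in A}$, so it preserves $\bar U$. By transitivity, $\mathbf E[\bar U\mid\sigma]$ is constant. Hence $\mathbf{Var}\,\bar U\le4\mathbf EY_I$.

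*Step 4: Conclusion.* For $k,l\in I$,
$$\mathbf E(U_k-U_l)^2\le\frac4{|A|}\sum_{x\in A}\mathbf E|m_{k,x}-m_{l,x}|^2\le4\mathbf EY_I .$$
Therefore $\mathbf{Var}\,U_k\le16\mathbf EY_I$ for $k\in I$, and $\frac1K\sum_k\mathbf{Var}\,U_k\le32/\sqrt K$. With Step 2, this proves (3.1). ∎

## 4. An approximate Hamilton–Jacobi equation for profiles

Until Section 5.4, we assume that $\mu$ has finite support. By (1.1), we can choose $\delta_L\to0$ and powers of two $n=n_L\to\infty$ such that
$$r_L(s+\delta_L)\ge n^2r_L(s)\qquad\text{for all }s\ge0 .$$
Let $\ell(s)$ be the least power of two that is at least $nr_L(s)$. Then
$$\frac{r_L(s)}{\ell(s)}\le\frac1n,\qquad\frac{\ell(s)}{r_L(s+\delta_L)}\le\frac2n .\tag{4.1}$$
Put $\ell_*:=L\,\ell(L)$. This integer is divisible by $L$ and by every $\ell(s)$ with $s\le L$.

On a torus $\mathbb T_\ell$, define the covariance of the interactions switched on by time $t$:
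$$\mathsf C_{\ell,t}:=\sum_{x\in\mathbb T_\ell}\int_0^t\xi\big(R_{B(x,r_L(s))}\big)\,ds.$$
Our main object is
$$u_L(t,a):=\ell_*^{-d}\,\mathcal F(\mu^{\otimes\mathbb T_{\ell_*}},\mathsf C_{\ell_*,t},a).$$

If $\ell$ divides $\ell_*$, cut $\mathbb T_{\ell_*}$ into cubes $Q$ of side $\ell$ and identify each one with $\mathbb T_\ell$. Only the balls that leave their cube are affected, so
$$\Big|\mathsf C_{\ell_*,t}(\sigma,\tau)-\sum_Q\mathsf C_{\ell,t}(\sigma|_Q,\tau|_Q)\Big|\le4dM_0t\,\ell_*^d\,\frac{r_L(t)}\ell .\tag{4.2}$$
Take $\ell=L$ and $t=1-\delta_L$, for which $r_L(t)\le L/n^2$. The free energies per site are $M_0$-Lipschitz in time, so
$$\bar F_L(1,q_a)-u_L(1,a)\longrightarrow0.\tag{4.3}$$

A *cell* is a cube of the standard partition of $\mathbb Z^d$ into cubes of side $n$. Let $A(x,r)$ be the union of the cells that meet $B(x,r)$. For $\ell$ divisible by $n$, define $\tilde{\mathsf C}_{\ell,t}$ like $\mathsf C_{\ell,t}$, with $A(x,r)$ in place of $B(x,r)$. For $s\ge\delta_L$ we have $r_L(s)\ge n^2$, so the two overlaps differ by $O(1/n)$. Thus
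$$\sup|\tilde{\mathsf C}_{\ell,t}-\mathsf C_{\ell,t}|\le C\ell^d(\delta_L+t/n).\tag{4.4}$$

A *profile* $\boldsymbol\nu$ on $\mathbb T_\ell$ assigns to each cell an empirical measure of $n^d$ points of $\operatorname{supp}\mu$. Let $\Sigma(\boldsymbol\nu)$ be the set of configurations with these empirical measures, and put
$$G_{\boldsymbol\nu}(t,\mathbf a):=\ell^{-d}\,\mathcal F\big(\mathbf 1_{\Sigma(\boldsymbol\nu)}\mu^{\otimes\mathbb T_\ell},\tilde{\mathsf C}_{\ell,t},\mathbf a\big).$$
This function is $M_0$-Lipschitz in $t$. The map $t\mapsto\tilde{\mathsf C}_{\ell,t}$ is piecewise affine, so the left derivative $\partial_t^-G_{\boldsymbol\nu}$ exists. By (2.5), the gradient $\nabla G_{\boldsymbol\nu}$ of $a\mapsto G_{\boldsymbol\nu}(t,a)$ is the average of $p_x$ over the torus.

Below, $o(1)$ refers to $L\to\infty$ with $K$ and $\varepsilon$ fixed. It is uniform over profiles and over bounded sets of times and paths. We write $\operatorname{avg}_Q$ for the average over the cubes of side $\ell(s)$ in $\mathbb T_{\ell_*}$.

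**Lemma 4.1.** *The following statements hold.*

1. *We have $\min_{\boldsymbol\nu}G_{\boldsymbol\nu}(s,a)=u_L(s,a)+o(1)$, whether the minimum is over profiles on $\mathbb T_{\ell_*}$ or on $\mathbb T_{\ell(s)}$.*
2. *For a profile on $\mathbb T_{\ell_*}$, we have $G_{\boldsymbol\nu}(s,\mathbf a)=\operatorname{avg}_QG_{\boldsymbol\nu|_Q}(s,\mathbf a|_Q)+o(1)$.*
3. *Let $K$ be a square, $a\in\mathcal Q^K_\varepsilon$ with $\varepsilon>0$, and $t\ge s+2\delta_L$. For a profile on $\mathbb T_{\ell_*}$, at the point $(t,a)$,*
$$\big|\partial_t^-G_{\boldsymbol\nu}-\xi_K(\nabla G_{\boldsymbol\nu})\big|\le\gamma_K+M_1\operatorname{avg}_Q\|p_Q-\nabla G_{\boldsymbol\nu}\|+o(1).\tag{4.5}$$

*Proof.* Item 2 follows from (4.1), (4.2), (4.4) and additivity. The same estimates show that the unrestricted free energies per site on the two tori are $u_L(s,a)+o(1)$. The logarithm of the number of profiles on $\mathbb T_\ell$ is at most
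$$|\operatorname{supp}\mu|\,(\ell/n)^d\log(n^d+1)=o(\ell^d).$$
Lemma 2.3, with $v=O(\ell^d)$, now gives item 1.

For item 3, (2.5) gives a radius $r\ge r_L(s+\delta_L)$ such that
$$\partial_t^-G_{\boldsymbol\nu}=\ell_*^{-d}\sum_x\frac1K\sum_k\mathbf E\,\xi\big(R_{A(x,r)}(\sigma,\sigma^k)\big).$$
For large $L$, each $A(x,r)$ embeds in $\mathbb T_{\ell_*}$ and has at least $n^d\ge K^3/\varepsilon$ sites. The permutations that preserve every cell act transitively on $\Sigma(\boldsymbol\nu)$. They also preserve the reference measure, the kernel and each $A(x,r)$. By Proposition 3.1, the right side is therefore within $\gamma_K$ of $\ell_*^{-d}\sum_x\xi_K(p_{A(x,r)})$.

Let $Q(y)$ be the cube containing $y$. Both $p_{A(x,r)}$ and the average of $p_{Q(y)}$ over $y\in B(x,r)$ are within $O(\ell(s)/r)$ of the average of $p_y$ over the union of the cubes meeting $B(x,r)$. By (4.1), this error is $o(1)$. Averaging over $x$ gives
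$$\ell_*^{-d}\sum_x\|p_{A(x,r)}-\nabla G_{\boldsymbol\nu}\|\le\operatorname{avg}_Q\|p_Q-\nabla G_{\boldsymbol\nu}\|+o(1).$$
Finally, $\xi_K$ is $M_1$-Lipschitz on $\{\|p\|_\infty\le1\}$. ∎

Call a profile *$s$-periodic* if it is invariant under translations by $\ell(s)\mathbb Z^d$. It is then $s'$-periodic for all $s'\ge s$. For such a profile, symmetry gives $p_Q=\nabla G_{\boldsymbol\nu}$ for every $Q$. Under the assumptions of item 3, we then have
$$\big|\partial_t^-G_{\boldsymbol\nu}-\xi_K(\nabla G_{\boldsymbol\nu})\big|\le\gamma_K+o(1).\tag{4.6}$$

## 5. Identification of the limit

### 5.1. The lower bound

**Proposition 5.1.** *For all $t\ge0$, $K\in\mathbb N$ and $a\in\mathcal Q^K$, we have $\liminf_Lu_L(t,a)\ge f(t,q_a)$.*

*Proof.* Let $K$ be a square. The functions $u_L$ are equi-Lipschitz, and $u_L(0,a)=\psi_\mu(q_a)$. Let $u$ be a locally uniform subsequential limit. By (2.2) and refining, it suffices to prove that $\partial_tu-\xi_K(\nabla u)\ge-\gamma_K$ in the viscosity sense.

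*Step 1: Contact points.* Let $u-\phi$ have a strict local minimum, equal to zero, at an interior point $(t_0,a_0)$. Minimize $G_{\boldsymbol\nu}(t,a)-\phi(t,a)$ over a small compact neighborhood of this point and over all profiles on $\mathbb T_{\ell_*}$. By Lemma 4.1(1), the minimizers $(t_L,a_L,\boldsymbol\nu_L)$ satisfy $(t_L,a_L)\to(t_0,a_0)$. With $G:=G_{\boldsymbol\nu_L}$, we have at $(t_L,a_L)$
$$G=\phi(t_0,a_0)+o(1),\qquad\nabla G=\nabla\phi,\qquad\partial_t^-G\le\partial_t\phi .\tag{5.1}$$

*Step 2: The mean overlap is spatially uniform.* Put $s:=t_L-2\delta_L$. For the cubes of side $\ell(s)$, define at $(t_L,a_L)$
$$b_Q:=p_Q-\nabla G,\qquad\beta_L:=\operatorname{avg}_Q\|b_Q\|^2 .$$
Then $\operatorname{avg}_Qb_Q=0$ and $\|b_Q\|\le2$.

Choose $\varepsilon>0$ and a closed ball $V\subseteq\mathcal Q^K_\varepsilon$ around $a_0$ on which $u(t_0,\cdot)\ge\phi(t_0,\cdot)$. Fix a small $h>0$, and let $\mathbf a$ equal $a_L-hb_Q$ on $Q$. For large $L$ these values lie in $V$. Lemma 2.2 and (2.5) give
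$$G(t_L,\mathbf a)\le\phi(t_0,a_0)-h\beta_L+\kappa h^2\beta_L+o(1).$$
For the opposite bound, replace $t_L$ by $s$ and use items 2 and 1 of Lemma 4.1:
$$\begin{aligned}G(t_L,\mathbf a)&\ge\operatorname{avg}_Qu_L(s,a_L-hb_Q)-o(1)\\&\ge\operatorname{avg}_Q\phi(t_0,a_L-hb_Q)-o(1)\\&\ge\phi(t_0,a_0)-C_\phi h^2\beta_L-o(1).\end{aligned}$$
The linear term vanishes in the last line because the $b_Q$ have mean zero. Taking $h<1/(\kappa+C_\phi)$ shows that $\beta_L\to0$.

Now (4.5) and (5.1) give $\partial_t\phi-\xi_K(\nabla\phi)\ge-\gamma_K$ at $(t_0,a_0)$. ∎

### 5.2. Realization of laminates

We say that a sequence of profiles $\boldsymbol\nu_L$ on $\mathbb T_{\ell_*}$ *realizes* an admissible function $g$ at time $t$ if two conditions hold:

- $\boldsymbol\nu_L$ is $t_L$-periodic for some $t_L\to t$;
- $G_{\boldsymbol\nu_L}(t,a)\to g(q_a)$ for all $K$ and all $a\in\mathcal Q^K$.

**Proposition 5.2.** *A sequence that realizes $g$ at time $t$ also realizes $S_hg$ at time $t+h$, for every $h\ge0$. Every $g\in\mathcal L_t$ is realized at time $t$.*

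*Proof.* Let $K$ be a square, and let $v$ be a locally uniform subsequential limit of $(h,a)\mapsto G_{\boldsymbol\nu_L}(t+h,a)$. A strict interior local extremum of $v-\phi$ is a limit of local extrema of $G_{\boldsymbol\nu_L}(t+\cdot,\cdot)-\phi$. At these points the gradients agree. Moreover, $\partial_t^-G_{\boldsymbol\nu_L}\ge\partial_t\phi$ at a maximum, and the reverse holds at a minimum.

Thus (4.6) gives both viscosity inequalities in (2.2) for $v$, with $\gamma=\gamma_K$. Refining proves the first assertion.

For the second assertion, it remains to check rules 1 and 3 in the definition of $\mathcal L_t$.

*Rule 1.* Give every cell the same empirical measure, chosen to converge to $\nu$. This profile is $0$-periodic. By additivity, $G_{\boldsymbol\nu_L}(0,a)$ is the free energy per site, at $t=0$, of $\mu^{\otimes n^d}$ restricted to that empirical measure. By [CHI, Proposition 4.1], this quantity converges to $g_\nu(q_a)$.

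*Rule 3.* Let $\boldsymbol\nu^1_L,\boldsymbol\nu^2_L$ realize $g_1,g_2$ at time $t$, and let $\theta\in[0,1]$. Both profiles are $s_L$-periodic for some $s_L\to t$, so each defines a profile on $\mathbb T_{\ell(s_L)}$. By Lemma 4.1(2), the free energies of these two small profiles at time $s_L$ converge to $g_1$ and $g_2$.

A cube of side $\ell(s_L+\delta_L)$ contains a diverging number of cubes of side $\ell(s_L)$. Fill a fraction $\theta+o(1)$ of them with the first profile and the rest with the second, then extend periodically. By Lemma 4.1(2) again, the result realizes $\theta g_1+(1-\theta)g_2$ at time $t$. ∎

### 5.3. The infimum over laminates

Put $w(t,a):=\inf_{g\in\mathcal L_t}g(q_a)$. Lemma 4.1(1) and Proposition 5.2 give
$$\limsup_Lu_L(t,a)\le w(t,a).\tag{5.2}$$

**Proposition 5.3.** *For all $t\ge0$, $K\in\mathbb N$ and $a\in\mathcal Q^K$, we have $w(t,a)\le f(t,q_a)$.*

*Proof.* *Step 1: Regularity.* The function $w(t,\cdot)$ is finite by (5.2), and it is admissible as an infimum of admissible functions. By (1.3) at $t=0$, we have $w(0,a)=\psi_\mu(q_a)$.

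Let $s\le t$. Rule 2 gives $w(t,\cdot)\le w(s,\cdot)+M_0(t-s)$. Conversely, every $g\in\mathcal L_t$ is within $M_0(t-s)$ of an element of $\mathcal L_s$, by induction on its construction. Indeed, this property is stable under convex combinations. If $g=S_hg_0$ with $g_0\in\mathcal L_{t-h}$, use $S_{s-t+h}g_0$ when $s\ge t-h$, and the induction hypothesis otherwise. Hence $w$ is $M_0$-Lipschitz in time.

By (2.2) and refining, it suffices to prove that $\partial_tw-\xi_K(\nabla w)\le\gamma_K$ for square $K$. Suppose instead that $w-\phi$ has a local maximum, equal to zero, at an interior point $(t_0,a_0)$ where
$$\partial_t\phi-\xi_K(\nabla\phi)>\gamma_K+2\eta\tag{5.3}$$
for some $\eta>0$.

*Step 2: A single laminate below the test function.* By Proposition 5.2 and Lemma 2.2, all laminates are semiconcave near $a_0$, with a common constant. Add a large multiple of $\|a-a_0\|^2$ to $\phi$. This leaves its value and first derivatives at $(t_0,a_0)$ unchanged.

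We can then find $h_0\in(0,t_0)$ and a closed ball $V\subseteq\operatorname{int}\mathcal Q^K$, of center $a_0$ and radius $\rho>0$, such that on $[t_0-h_0,t_0]\times V$:

- inequality (5.3) holds;
- $w\le\phi-\|a-a_0\|^2$;
- $g(q_a)-\phi(t,a)+\|a-a_0\|^2$ is concave in $a$, for every laminate $g$.

Let $0<h\le h_0$ and $s:=t_0-h$. The last expression, at time $s$, is continuous and concave in $a$ on the compact convex set $V$. It is affine in $g$ on the convex set $\mathcal L_s$. By the minimax theorem [F],
$$\inf_{g\in\mathcal L_s}\max_{a\in V}\big\{g(q_a)-\phi(s,a)+\|a-a_0\|^2\big\}=\max_{a\in V}\big\{w(s,a)-\phi(s,a)+\|a-a_0\|^2\big\}\le0 .$$
Choose $g\in\mathcal L_s$ for which the maximum on the left is at most $\eta h/2$.

*Step 3: Propagation.* On $[s,t_0]\times V$, consider
$$\Psi(t,a):=S_{t-s}g(q_a)-\phi(t,a)+\eta(t-s).$$
Since $S_hg\in\mathcal L_{t_0}$, we have $\Psi(t_0,a_0)\ge\eta h$. At $t=s$, we have $\Psi\le\eta h/2$. For $a\in\partial V$,
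$$\Psi\le-\rho^2+(M_0+\sup|\partial_t\phi|+2\eta)h,$$
which is negative if $h$ was chosen small enough.

Let $\boldsymbol\nu_L$ realize $g$ at time $s$. By Proposition 5.2, the functions $G_{\boldsymbol\nu_L}-\phi+\eta(t-s)$ converge uniformly to $\Psi$. Their maximizers therefore stay away from $\{t=s\}$ and from $\partial V$. At a maximizer, $\nabla G_{\boldsymbol\nu_L}=\nabla\phi$ and $\partial_t^-G_{\boldsymbol\nu_L}\ge\partial_t\phi-\eta$. Then (4.6) gives
$$\partial_t\phi-\xi_K(\nabla\phi)\le\gamma_K+\eta+o(1),$$
which contradicts (5.3). ∎

### 5.4. Proof of Theorems 1.1 and 1.2

*Step 1: Finitely supported measures.* Proposition 5.1, (5.2) and Proposition 5.3 give
$$\lim_Lu_L(t,a)=w(t,a)=f(t,q_a).\tag{5.4}$$
Step paths are dense, and all the functions involved are $1$-Lipschitz in $L^1$. This proves Theorem 1.2. With (4.3), it also proves Theorem 1.1 at $t=1$. For other values of $t$, replace $\xi$ by $t\xi$.

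*Step 2: General measures.* Let $\mu_\delta$ be the image of $\mu$ under a Borel map $T$ of the unit ball into itself that has finite range and moves points by at most $\delta$. Applying $T$ to all spins changes every overlap $R_A$ by at most $2\delta$.

Let $q$ be bounded. As in [CHI, Lemma 2.3], interpolate between the enriched Hamiltonians evaluated at $\sigma$ and at $T\sigma$. This shows that replacing $\mu$ by $\mu_\delta$ changes $\bar F_L(t,q)$ by at most $2\delta(tM_1+|q|_{L^\infty})$, uniformly in $L$. In particular, $|\psi_\mu(q)-\psi_{\mu_\delta}(q)|\le2\delta|q|_{L^\infty}$. By (2.1), the value $f(t,q)$ changes by at most $2\delta(|q|_{L^\infty}+M_1t+1)$.

Let $L\to\infty$ and then $\delta\to0$. Unbounded paths follow by $L^1$ approximation. ∎

## 6. Pair interactions

### 6.1. Proof of Corollary 1.3

Put $b(R,R'):=\mathbb E\operatorname{tr}(J^\intercal RJR'^\intercal)$. The covariance of $\sigma_x\cdot J\sigma_y$ and $\tau_x\cdot J\tau_y$ is $b(\sigma_x\tau_x^\intercal,\sigma_y\tau_y^\intercal)$. For $r_L(s)=L^s$, bilinearity gives
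$$\mathsf C_L(\sigma,\tau)=\sum_{x\in\mathbb T_L}\sum_{z\in\mathbb Z^d}\pi_L(z)\,b(\sigma_x\tau_x^\intercal,\sigma_{x+z}\tau_{x+z}^\intercal),$$
where
$$\pi_L(z):=\frac1{\log L}\int_1^L\frac{|B(0,r)\cap B(z,r)|}{|B(0,r)|^2}\,\frac{dr}r .$$

The weights $\pi_L$ sum to one, vanish for $|z|>2L$, and are bounded by $C(1+|z|)^{-d}/\log L$. Their total mass outside the annulus $\log L\le|z|\le L/\log L$ therefore tends to zero.

On this annulus, substitute $r=|z|u$ and use dominated convergence. This gives $\pi_L(z)=(c_d+o(1))|z|^{-d}/\log L$ uniformly, for a constant $c_d$. Since the total mass is one, $c_d=1/|\mathbb S^{d-1}|$.

It follows that $\mathsf C_L$ differs from the covariance in Corollary 1.3 by $o(L^d)$ in the supremum norm. By Gaussian interpolation, the two free energies have the same limit. ∎

### 6.2. Proof of Proposition 1.4

Let $\Theta_N(t)$ be $\bar F^{\rm mf}_N(t,0)$ for uniform $\pm1$ spins and $\xi(R)=R^2$. We use three known facts about this model:

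- $\Theta:=\lim_N\Theta_N=\inf_N\Theta_N$ [GT];
- $\Theta=0$ on $[0,1/4]$ [ALR];
- $\Theta$ is convex [AC].

Jensen's inequality gives $\Theta\ge0$, and the usual bound on a Gaussian maximum gives $\Theta(t)\ge t-2\sqrt{t\log2}$. Hence $t_c:=\sup\{t:\Theta(t)=0\}$ lies in $(0,\infty)$.

Fix $t\in(t_c,2t_c)$, and let $\Theta'$ be the left derivative at $t$. By convexity, $\Theta'\ge\Theta(t)/(t-t_c)>2\Theta(t)/t$. Thus
$$c:=\Theta'+2\Theta(t)/t<2\Theta' .$$

Each site carries a uniform color $\chi\in\{1,2\}$ and an independent uniform $\zeta\in\{\pm1\}^M$. We encode the pair as the unit vector $2^{-1/2}(e_\chi,\ e_\chi\otimes\zeta/\sqrt M)$. For two configurations, let $\rho_i$ be the site average of $\mathbf 1_{\{\chi_x=\chi'_x=i\}}$, and let $\omega_i$ be the site average of $\mathbf 1_{\{\chi_x=\chi'_x=i\}}\,\zeta_x\cdot\zeta_x'/M$. Take
$$\xi:=M(c\rho_1\rho_2+\omega_1^2+\omega_2^2).$$
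This is a quadratic form with nonnegative coefficients in the diagonal entries of the overlap. It therefore comes from a matrix $J$ with independent entries.

*Step 1: The mean-field model.* Fix a coloring whose majority color has frequency $\rho\ge\frac12$. The restricted model consists of two independent Sherrington–Kirkpatrick models and a random constant. Its free energy per site is at least
$$\log2+M\big[ct\rho(1-\rho)+\rho\,\Theta(t\rho)\big].$$
Since $\Theta(t\rho)\ge\Theta(t)-t(1-\rho)\Theta'$, the bracket is at least $(2\rho(1-\rho)+\rho)\Theta(t)\ge\Theta(t)$. Apply Lemma 2.3, with $K=1$, to the $2^N$ colorings. For every $N$, this gives
$$\bar F_N^{\rm mf}(t,0)\ge M\Theta(t)-2\sqrt{tM(c+1)\log2}.\tag{6.1}$$

*Step 2: The multiscale model.* Let $0<h<t/2$ and $s:=t-2h$. Color $\mathbb T_{\ell_*}$ by alternating slabs of width $\ell(s)$. By (4.1), at times up to $s$ all but a fraction $o(1)$ of the sets $A(x,r)$ have a single color. At times after $s+\delta_L$, both colors have frequency $\frac12+o(1)$ in each of them.

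For two configurations with this coloring, let $R_P$ be the overlap of the $Mn^d$ Ising spins in a cell $P$. By Jensen's inequality, on a union $A$ of cells, $\omega_1^2+\omega_2^2$ is at most $\max(\rho_1,\rho_2)$ times the average of $R_P^2$ over $P\subseteq A$. Replacing $A(x,r)$ by $B(x,r)$ in this average, as in (4.4), and summing over $x$ and over time gives
$$\tilde{\mathsf C}_{\ell_*,t}\le M\ell_*^d\Big(\frac{ch}2+o(1)\Big)+(t-h)\sum_PMn^dR_P^2 .$$
The right side is the covariance of a random constant plus independent Sherrington–Kirkpatrick models on the cells. Restricting to this coloring, using monotonicity in the kernel, and applying (5.4), we get
$$f(t,0)\le\log2+M\Big(\frac{ch}2+\Theta(t-h)\Big).\tag{6.2}$$

Since $c<2\Theta'$, the last parenthesis is smaller than $\Theta(t)$ for small $h$. Fix such an $h$. For large $M$, the right side of (6.2) is then strictly smaller than that of (6.1). ∎
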